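# A $T-\sqrt T$ Ceiling for Pooled Kurtosis in Whitened Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A balanced projection of $R$ independent sources has excess kurtosis $O(1/R)$, which falls below the sampling error of $T$ observations once $R\gg\sqrt T$. We ask how wide the mixture may be when all projections are used together. For whitened data with unknown square mixing, the answer is $T-\Theta(\sqrt T)$. If $T-R=o(\sqrt T)$, the data are, up to rotation, indistinguishable in total variation from whitened Gaussian noise. If $T-R\sim\tau\sqrt T$, they carry the information of one $\mathcal N(\tau\kappa/\sqrt8,1)$ observation, where $\kappa$ is the mean source kurtosis. Averaging the sample kurtosis over directions extracts all of it. For sign-consistent sources, lowering the model order before whitening raises the ceiling to $T^{3/2}$, which no test can exceed. We assume bounded densities and bounded moments.

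## I. Introduction

Independent Component Analysis (ICA) usually whitens the data and then looks for non-Gaussian projections [1]. Bi, Xiao, Bai and Calhoun [2] showed that a balanced projection of $R$ sources has excess kurtosis $O(1/R)$, and deduced the screening condition $R\lesssim\kappa_{\max}\sqrt T$. Their purification procedure, however, picks the dominant kurtosis sign from a *sum* over all components, and the screen does not apply to such a sum. How wide can a mixture be before its kurtosis, or even the sign, is invisible in all projections together?

Averaging sample kurtosis over directions gives Mardia's statistic [3]. Its classical theory, including local optimality against outliers [4], concerns fixed dimension; see [5]. High-dimensional normality tests such as [6] avoid whitening and impose conditions on the covariance. Auddy and Yuan [7] determined the sample complexity of *separating* the sources, which is a harder task. These results do not locate the detection limit under arbitrary mixing.

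The question also concerns random matrices, because whitened data determine only the null space of the source matrix, up to an irrelevant rotation. For a one-dimensional null space, Nguyen and Vu [8] proved delocalization and joint normality of $T^c$ coordinates, for a small $c>0$. For entries with a density, we obtain the law of the entire null space in total variation, up to and including the dimension at which universality fails. We know of no published result of this kind. We prove:

- (i) A *sharp ceiling after whitening* (Theorem 1): the null space is asymptotically uniform when $T-R=o(\sqrt T)$, and has an explicit likelihood ratio when $T-R\asymp\sqrt T$.
- (ii) An *optimal test and sign rule* (Corollary 1), with exact limiting error probabilities.
- (iii) A *gain from reduced model order* (Theorem 2): $k\lesssim T$ sensors detect sign-consistent kurtosis when $R\ll k\sqrt T$, and no test succeeds when $R\gg T^{3/2}$.

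The proof replaces Gaussian sources one at a time, following Lindeberg. Projecting the last rows onto the null space of the others comes from Tao and Vu [9]. The harmonic analysis of Radon transforms is classical; see [10] for a related use.

## II. Model and Main Results

### A. Setup and Notation

We observe $X=AS\in\mathbb R^{R\times T}$, with $A$ unknown and invertible. The entries of $S$ are independent. Those in row $j$ share a law with mean $0$, variance $1$ and excess kurtosis $\kappa_j$. The laws may be skewed and may depend on $T$. We assume that their densities are uniformly bounded, as are their moments of each fixed order. Constants $c,C$ may depend on these bounds. Put $\bar\kappa=R^{-1}\sum_j\kappa_j$.

We write $|\cdot|$ for Euclidean and Frobenius norms, $|\cdot|_q$ for $\ell^q$ norms, $\|\cdot\|_q$ for $L^q$ norms, and $\|\cdot\|_{\rm var}$ for the variation norm.

A possibly randomized procedure is *invariant* if it is unaffected by $X\mapsto BX$ for invertible $B$. An example is the sign rule of [2] applied to full-order FastICA with a uniformly random start. Invariant procedures are exactly those based on
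$$V=\ker X=\ker S .$$
If $T\le R$, then $V=\{0\}$ almost surely. Otherwise $V$ has dimension $d=T-R$. Let $Q$ be its law. Gaussian sources give the uniform law $Q_0$. With $P_V$ the orthogonal projector onto $V$, define
$$U=\sum_t(P_V)_{tt}^2,\qquad u_*=\frac{d(d+2)}{T+2},\qquad Z=\frac{T^{3/2}}{\sqrt8\,d}\,(U-u_*).$$

**Proposition 1 (Pooled kurtosis).** *Let $\tilde x_t$ be the columns of $(XX^\top/T)^{-1/2}X$. The average of $T^{-1}\sum_t\langle u,\tilde x_t\rangle^4-3$ over unit vectors $u$ equals*
$$\frac{3T}{R(R+2)}(U-u_*)-\frac6{T+2}.$$

*Proof.* The spherical average of $\langle u,x\rangle^4$ is $3|x|^4/(R(R+2))$. Also $|\tilde x_t|^2=T(1-(P_V)_{tt})$, and $\sum_t(1-(P_V)_{tt})^2=U-u_*+R(R+2)/(T+2)$. ∎

For a fixed $n$-dimensional subspace $K\subseteq\mathbb R^T$, let $P$ be its projector and $\ell_t=P_{tt}$. For a row $s$ of $S$, with kurtosis $\kappa_s$, put $y=Ps$ and $\theta=y/|y|$. Whittle's inequalities for independent standardized entries [11] give
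$$\|\langle s,u\rangle\|_q\le C_q|u|,\qquad \|s^\top Bs-\operatorname{tr}B\|_q\le C_q|B|.\tag{1}$$
The density of $y$ on $K$ is at most $C^n$ [12]. Hence, for some $c_0>0$,
$$\mathbb P(|y|^2\le c_0nx)\le x^{n/2}\qquad(x>0).\tag{2}$$
For fixed $m,q$ and $n\ge n_0(m,q)$, these bounds and Hölder's inequality yield
$$\big\|(n/|y|^2)^m-1\big\|_q\le Cn^{-1/2}.\tag{3}$$

### B. Adding One Source

In this subsection $T$ is large, $1\le d\le C\sqrt T$, and $N=\lceil T^{0.51}\rceil$.

For Theorem 1 we may assume $|S_{jt}|\le T^{0.001}$, and we do so here. Indeed, condition each entry on being at most half this size, restore mean zero by mixing in a little of the uniform law on $[0,1]$ or $[-1,0]$, and rescale. The first two operations cost $O(T^{-10})$ in total variation. The third preserves $V$. The kurtoses change by $o(1)$, uniformly.

Let $K_n$ be the null space of the first $T-n$ rows. Then $K_{n-1}=K_n\cap\theta^\perp$, where $\theta$ comes from $K=K_n$ and the next row. For $K=K_n$, put
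$$\alpha=\frac nT,\qquad \delta_t=\ell_t-\alpha,\qquad \Gamma_n=\sum_t\delta_t^2,\qquad \mu_n=\frac1T\sum_{j\le T-n}\kappa_j .$$
For $n\ge N$, call $K_n$ *regular* if all entries of $P-\alpha I$ are at most $\sqrt n\,T^{-0.99}$ in absolute value. Regularity implies $\ell_t\le2n/T$.

**Proposition 2 (Isotropy).** *For $n\ge N$, $K_n$ is regular with probability $1-O(T^{-10})$, and $\|\Gamma_n\|_q\le C_q$. For fixed $\eta>0$, uniformly in $n\ge\eta T$,*
$$\mathbb E\,\big|\Gamma_n-2\alpha(1-\alpha)-\alpha^2\mu_n\big|\to0.\tag{4}$$

*Proof.* Fix a unit vector $e$. Put $Y_n=|Pe|^2/\alpha$ and $u=Pe/|Pe|$. Then $Y_T=1$ and
$$Y_{n-1}=Y_n(1+\epsilon_n),\qquad \epsilon_n=\frac{1-n\langle\theta,u\rangle^2}{n-1}.$$
Given the earlier rows, (1) and (3) show that $\epsilon_n$ has mean $O(n^{-3/2})$ and $L^q$ norm $O(1/n)$. For integer $q$, the conditional mean of $(1+\epsilon_n)^q$ is therefore $1+O(n^{-3/2})$, so $\|Y_n\|_q\le C_q$.

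Summing the drifts and applying Burkholder's inequality to the martingale part gives $\|Y_n-1\|_q\le C_qn^{-1/2}$. Taking $e=e_t$ and $e=(e_t\pm e_{t'})/\sqrt2$ proves the first two claims, by Markov's and Minkowski's inequalities.

Next,
$$\Gamma_{n-1}-\Gamma_n=-2\sum_t\delta_t\theta_t^2+\sum_t\theta_t^4-\frac1T.$$
Given the earlier rows, $\sum\delta_ty_t^2$ has mean $\Gamma_n$ and fluctuations $O(\sqrt{\Gamma_n})$ in $L^q$. The sum $\sum y_t^4$ is $O(T)$ in $L^q$. For regular $K_n$, its mean is
$$3\sum_t\ell_t^2+\kappa_s\sum_{t,t'}P_{tt'}^4=T\big(3\alpha^2+\kappa_s\alpha^4+o(1)\big).$$
By (3), the increment of $\Gamma_n$ is $O(1/T)$ in $L^2$. Its conditional mean is $-2\Gamma_n/n+(2+\kappa_s\alpha^2)/T$, up to $o(1/T)$ in $L^1$.

Thus $\Gamma_n/\alpha^2$ has drift $(2\alpha^{-2}+\kappa_s+o(1))/T$ per step, and its total martingale part is $O(T^{-1/2})$. Summing from $\Gamma_T=0$ gives (4). ∎

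Let $\sigma_K$ be the uniform law on $d$-dimensional subspaces $V\subset K$, and let $r=n-d\ge1$. For $f$ on the unit sphere of $K$, let $f_m$ be its harmonic component of degree $m$. Let $\mathcal Af(V)$ and $\mathcal Rf(V)$ be the averages of $f$ over the unit spheres of $V$ and $K\cap V^\perp$, respectively. All spheres carry uniform probability measure, and $(a)_m$ denotes the rising factorial.

Let $g$ be the density of $\theta$. It is bounded, since $y$ has bounded density and bounded support.

**Proposition 3 (Radon smoothing).** *A uniform $d$-dimensional subspace of $K\cap\theta^\perp$ has density $\mathcal Rg$ with respect to $\sigma_K$. The map $\mathcal R$ contracts $L^1$, and*
$$\|\mathcal Rf\|_2^2=\sum_{m\ge0}\lambda_m\|f_{2m}\|_2^2,\qquad \lambda_m=\frac{(1/2)_m\,(d/2)_m}{(r/2)_m\,((n-1)/2)_m},\tag{5}$$
$$\mathcal Rf_{2m}=(-1)^m\frac{(d/2)_m}{(r/2)_m}\,\mathcal Af_{2m}.\tag{6}$$

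*Proof.* Pairs $(\theta,V)$ with $\theta\perp V$ have a unique rotation-invariant law. Disintegrating it in both orders gives the first two claims.

The Markov operator $\mathcal R^*\mathcal R$ moves $\theta$ to a uniform unit vector $\theta'$ in a uniform $r$-dimensional subspace containing $\theta$. It commutes with rotations and annihilates odd functions. For $r=1$ it fixes even functions, which gives (5).

For $r\ge2$, put $\rho=\langle\theta,\theta'\rangle$, so that $1-\rho^2\sim\mathrm{Beta}(\frac{r-1}2,\frac12)$. The eigenvalue in degree $2m$ is the mean of the normalized zonal harmonic ${}_2F_1(-m,m+\frac n2-1;\frac{n-1}2;1-\rho^2)$. This mean is
$${}_3F_2\big(-m,\,m+\tfrac n2-1,\,\tfrac{r-1}2;\ \tfrac{n-1}2,\,\tfrac r2;\ 1\big)=\lambda_m,$$
by the Pfaff–Saalschütz formula.

Finally, a homogeneous polynomial $H$ of degree $2m$ has spherical average $\Delta_W^mH/(4^mm!\,(\dim W/2)_m)$ on a subspace $W$. If $H$ is harmonic on $K$, then $\Delta_{K\cap V^\perp}^mH=(-\Delta_V)^mH$. This gives (6). ∎

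Let $F(u)=\sum_tu_t^4$, restricted to the unit sphere of $K$. This is the inverse effective width of [2], now taken along the time axis. Let $D_b=\sum_te_t^{\otimes b}$, so that $|P^{\otimes b}D_b|^2=\sum_{t,t'}P_{tt'}^b$. Write $n^{[4]}=n(n+2)(n+4)(n+6)$.

**Proposition 4 (Low harmonics).** *Let $\Lambda=1+n\max_t\ell_t$. For fixed $m$ and $n\ge n_0(m)$,*
$$\|g_2\|_2\le\frac{C\sqrt\Lambda}{n},\qquad \|g_{2m}\|_2\le C\Lambda^{m/3},$$
$$\Big\|g_4-\frac{\kappa_s\,n^{[4]}}{24n^2}F_4\Big\|_2\le C\sqrt{\frac\Lambda n},\qquad \|F_4\|_2\le\frac{C\max_t\ell_t}{n^{3/2}}.$$

*Proof.* Let $H(x)=\langle B,x^{\otimes2m}\rangle$ be harmonic on $K$, with unit $L^2$ norm on the sphere. The symmetric tensor $B$ is traceless, and $|B|\le Cn^m$. Viewing $B$ as a tensor on $\mathbb R^T$, we have $H(y)=H(s)$.

Expand $\mathbb EH(s)^2$ in cumulants. This gives a sum over partitions of the $4m$ slots of $B\otimes B$, in which each block of size $b$ is contracted with $D_b$.

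- Singletons, and pairs within one copy of $B$, give zero.
- A block of size $b\ge3$ within one copy multiplies the norm of that copy by at most $|P^{\otimes b}D_b|\le\sqrt\Lambda$. Each copy has at most $\lfloor2m/3\rfloor$ such blocks.
- All remaining blocks meet both copies. By Cauchy–Schwarz, their joint contraction is at most the product of the two remaining norms.

Therefore $\|H(y)\|_2\le Cn^m\Lambda^{\lfloor2m/3\rfloor/2}$. Since $\langle g,H\rangle=\mathbb E[H(y)|y|^{-2m}]$, the bound on $g_{2m}$ follows from (3).

For $m=2$, replacing $|y|^{-4}$ by $n^{-2}$ costs at most $C\sqrt{\Lambda/n}$. Moreover,
$$\mathbb EH(y)=\kappa_s\langle B,D_4\rangle,\qquad \langle F,H\rangle=24\langle B,D_4\rangle/n^{[4]}.$$
Together with $|P^{\otimes4}D_4|\le\sqrt n\max\ell_t$, these give the last two bounds.

For $m=1$, use
$$\frac1x=\frac1n-\frac{x-n}{n^2}+\frac{(x-n)^2}{n^2x},\qquad x=|y|^2.$$
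We have $\mathbb EH(y)=0$ and $\mathbb E[H(y)(|y|^2-n)]=\kappa_s\sum_tB_{tt}\ell_t=O(n\sqrt\Lambda)$. The last term contributes $O(1/n)$, by (1) and (3). ∎

**Proposition 5 (High harmonics).** *If $n\ge N$, then $\sum_{m>400}\lambda_m\|g_{2m}\|_2^2\le CT^{-4}$.*

*Proof.* By the Beta law above, $\mathcal R^*\mathcal R$ has kernel $\gamma(1-\rho^2)^{-d/2}$, where the normalizing constant satisfies $\gamma\le1$. Remove its Taylor polynomial of degree $400$ in $\rho^2$. The remainder is a positive semidefinite kernel, with unchanged eigenvalues in degrees above $800$. By Lagrange's form of the remainder, the sum in question is at most
$$C\,\mathbb E\big[(d\rho^2)^{401}(1-\rho^2)^{-p/2}\big],\qquad p=d+802,$$
where now $\rho=\langle\theta,\theta'\rangle$ for independent copies $\theta,\theta'$.

By (1) and (3), $\|\rho\|_q\le C_qn^{-1/2}$. Also $d/n\le CT^{-0.01}$. It therefore suffices to prove $\mathbb E(1-\rho^2)^{-p}\le C$.

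Condition on $\theta'$. Let $y'$ be the projection of $s$ onto $K\cap\theta'^\perp$, and put $a=c_0(n-1)$. Then
$$(1-\rho^2)^{-1}=1+\frac{\langle s,\theta'\rangle^2}{|y'|^2}\le\max\Big(1,\frac a{|y'|^2}\Big)\,e^{\langle s,\theta'\rangle^2/a}.$$
The first factor has bounded $2p$-th moment by (2), since $p=o(n)$. So does the second, by Hoeffding's inequality, since $pT^{0.002}=o(n)$. ∎

The last rows, for which $n\le N$, need a different estimate.

**Proposition 6 (Local limit).** *If $K$ is a nonzero subspace of a regular $K_N$, then $g=1+g'+g''$ with $\|g'\|_2\le CT^{-0.05}$ and $\|g''\|_1\le CT^{-3}$.*

*Proof.* For $b=3,4$ and $z\in K+\mathrm iK$, we have
$$\ell_t\le3T^{-0.49},\qquad |P^{\otimes b}D_b|^2\le T^{-0.2},\qquad |z|_4^4\le T^{-0.7}|z|^4.\tag{7}$$
These bounds pass to subspaces, so it suffices to check them for $K_N$. There the off-diagonal entries of $P$ are at most $\omega=2T^{-0.735}$. The second bound follows from $\sum|P_{tt'}|^3\le N(\max\ell_t^2+\omega)$. For the third, Riesz–Thorin interpolation of the off-diagonal part gives
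$$\|P\|_{2\to4}^2=\|P\|_{4/3\to4}\le\max\ell_t+\sqrt\omega.$$

Let $p$ be the density of $y$, and $\phi$ the standard normal density on $K$. Put $\psi(\zeta)=\mathbb Ee^{\zeta s_1-\zeta^2/2}$ and $\Psi(z)=\prod_t\psi(z_t)$. By (1) and (7), both $p$ and $\phi$ give mass $1-O(T^{-3})$ to
$$\Omega_0=\{x:|x|_\infty\le T^{-0.2}\}.$$
For $x\in\Omega_0$, Fourier inversion of $e^{\langle x,\cdot\rangle}p$ gives
$$\frac{p(x)}{\phi(x)}=\int_K\Psi(x+\mathrm i\xi)\,\phi(\xi)\,d\xi.\tag{8}$$
Integrability is shown below. For $|\operatorname{Re}\zeta|\le T^{-0.2}$ and $|\zeta|\le c$,
$$\log\psi(\zeta)=\tfrac16\mathbb E[s_1^3]\,\zeta^3+\tfrac1{24}\kappa_s\zeta^4+O(|\zeta|^5).\tag{9}$$

*Large frequencies.* Let $\chi_t$ be the characteristic function of $s_1$ under exponential tilting by $x_t$. Then
$$|\Psi(x+\mathrm i\xi)|\,e^{-|\xi|^2/2}=\Psi(x)\prod_t|\chi_t(\xi_t)|,\qquad \Psi(x)\le e^{CT^{0.4}}.$$
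The tilted laws have bounded densities and variances. Hence $\int|\chi_t|^2\le C$ and $|\chi_t(v)|\le e^{-c\min(v^2,1)}$.

When $|\xi|^2=T^{0.6}$, (7) gives
$$\sum_t\min(\xi_t^2,1)\ge|\xi|^2-|\xi|_4^4\ge T^{0.6}/2.$$
The left side is nondecreasing along rays. Thus $\prod|\chi_t(\xi_t)|^{1/2}\le e^{-cT^{0.6}}$ whenever $|\xi|^2\ge T^{0.6}$.

The geometric Brascamp–Lieb inequality [13] states that $\int_K\prod f_t(\xi_t/\sqrt{\ell_t})^{\ell_t}d\xi\le\prod(\int f_t)^{\ell_t}$ for $f_t\ge0$, with indices having $\ell_t=0$ omitted. Since $\ell_t\le1/4$, it gives
$$\int_K\prod_t|\chi_t(\xi_t)|^{1/2}d\xi\le\prod_t(C\ell_t^{-1/2})^{\ell_t}\le(CT)^N.$$
So the region $|\xi|^2>T^{0.6}$ contributes at most $e^{-cT^{0.6}}$ to (8). Its $\phi$-mass obeys the same bound.

*Small frequencies.* Let $z=x+\mathrm i\xi$, with $x,\xi$ independent and standard normal on $K$. Put $\Omega=\{x\in\Omega_0,\ |\xi|^2\le T^{0.6}\}$. We claim that
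$$\mathbb E\,|\Psi(z)-1|^2\,1_\Omega\le CT^{-0.1}.\tag{10}$$
For $W_b=\sum_tz_t^b$ and $b=3,4$, we have $\mathbb E|W_b|^2=2^bb!\,|P^{\otimes b}D_b|^2\le CT^{-0.2}$. By Gaussian hypercontractivity and a union bound, the event
$$|W_3|,|W_4|\le T^{-0.05},\qquad |z|_\infty\le T^{-0.22}$$
fails with probability at most $Ce^{-cT^{0.025}}$. On this event, (9) gives $|\Psi-1|\le CT^{-0.05}$. By Cauchy–Schwarz, (10) will follow from $\mathbb E|\Psi|^41_\Omega\le e^{CT^{0.02}}$.

Throughout the strip $|\operatorname{Re}\zeta|\le T^{-0.2}$, we have $|\psi(\zeta)|\le2e^{|\zeta|^2/2}$. With (7) and (9), this shows that on $\Omega$,
$$|\Psi(z)|\le\exp\big(C|\operatorname{Re}W_3|+C|z|_4^4\big),\qquad |z|_4^4\le4\sqrt T.$$
The function $|z|_4$ is $T^{-0.175}$-Lipschitz, and $\mathbb E|z|_4^4=8\sum\ell_t^2\le CT^{0.02}$. For $C'T^{0.02}\le v\le4\sqrt T$, Gaussian concentration therefore gives
$$\mathbb P(|z|_4^4\ge v)\le e^{-c\sqrt v\,T^{0.35}}\le e^{-c'vT^{0.1}}.$$
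On the symmetric convex set $\{|z|_4^4\le v+1\}$, the function $\operatorname{Re}W_3$ is odd and $3\sqrt{v+1}$-Lipschitz. An odd Lipschitz extension is centered and sub-Gaussian with variance proxy $9(v+1)$. Cauchy–Schwarz on the shells $v\le|z|_4^4<v+1$ now yields
$$\mathbb E|\Psi|^41_\Omega\le\sum_{0\le v\le4\sqrt T}e^{C(v+1)}\,\mathbb P(|z|_4^4\ge v)^{1/2}\le e^{CT^{0.02}}.$$
This proves (10).

By (8), (10) and Jensen's inequality, $(p/\phi-1)1_{\Omega_0}$ has $L^2(\phi)$ norm $O(T^{-0.05})$. The rest of $p/\phi-1$ has $L^1(\phi)$ norm $O(T^{-3})$. Averaging over the radius gives $g'$ and $g''$. ∎

### C. The Ceiling After Whitening

**Theorem 1 (Sharp Ceiling).** *(a) For $1\le d<T$,*
$$d_{\rm TV}(Q,Q_0)\le C\big(d/\sqrt T+T^{-0.02}\big).$$
*(b) Let $T\to\infty$ with $d/\sqrt T\to\tau\in(0,\infty)$ and $\bar\kappa\to\kappa$. Put $h=\tau\kappa/\sqrt8$. Under $Q_0$,*
$$Z\Rightarrow\mathcal N(0,1),\qquad \log\frac{dQ}{dQ_0}=hZ-\frac{h^2}2+o_{\mathbb P}(1).$$
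*Consequently $Z\Rightarrow\mathcal N(h,1)$ under $Q$, and $d_{\rm TV}(Q,Q_0)\to2\Phi(|h|/2)-1$, where $\Phi$ is the standard normal distribution function.*

*Proof.* Part (a) is trivial for $d>\sqrt T$, so assume $d\le C\sqrt T$. Let $\nu_n$ be the law of a uniform $d$-dimensional subspace of $K_n$. Then $\nu_T=Q_0$ and $\nu_d=Q$. By Proposition 3,
$$\nu_n=\mathbb E\,\sigma_{K_n},\qquad \nu_{n-1}=\mathbb E\big[(\mathcal Rg)\,\sigma_{K_n}\big].\tag{11}$$
In particular, $\|\nu_{n-1}-\nu_n\|_{\rm var}\le\mathbb E\|\mathcal Rg-1\|_1$. We work on the event that $K_{\max(n,N)}$ is regular. Since $|Z|\le CT^{3/2}$, its complement adds only $O(T^{-8})$ to each one-step estimate.

*Step 1: $d<n\le N$.* The $\lambda_m$ are nonincreasing, with $\lambda_1\le1/r$ and $\lambda_2\le3/r^2$. Take $g',g''$ from Proposition 6. The mean of $g'$ is $O(T^{-3})$. Harmonics of degree two span at most $n^2$ dimensions, so $\|g_2''\|_2\le n\|g''\|_1$.

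Proposition 4, with $\Lambda\le CT^{0.02}$, then gives $\|g_2'\|_2\le C\min(T^{-0.05},T^{0.01}/n)$. For bounded $n$, Proposition 6 alone gives this. Hence
$$\|\mathcal Rg-1\|_1\le\frac C{\sqrt r}\min\Big(T^{-0.05},\frac{T^{0.01}}r\Big)+\frac{CT^{-0.05}}r .$$
Summing over $r$, we obtain $\|\nu_d-\nu_N\|_{\rm var}\le CT^{-0.02}$.

*Step 2: $n>N$.* Now $\lambda_m\le C_m(d/n^2)^m$ and $\Lambda\le3n^2/T$. Proposition 4 gives
$$\|\mathcal Rg_2\|_2\le\frac{C\sqrt d}{n\sqrt T},\qquad \|\mathcal Rg_4\|_2\le\frac{Cd}{T\sqrt n},$$
$$\|\mathcal Rg_{2m}\|_2\le C\Big(\frac{\sqrt d}{(nT)^{1/3}}\Big)^m\le\frac{Cd^{3/2}}{nT}\qquad(3\le m\le400).$$
Together with Proposition 5, these imply
$$\|\mathcal Rg-1-\mathcal Rg_4\|_2\le CT^{-1/4}/n.\tag{12}$$
Fix $\eta\in(0,1]$ and let $n_1=\lceil\eta T\rceil$. Summing over $n\le n_1$ gives
$$\|Q-\nu_{n_1}\|_{\rm var}\le C\sqrt\eta\,d/\sqrt T+CT^{-0.02},\tag{13}$$
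with $C$ independent of $\eta$. The case $\eta=1$ is (a).

*Step 3: the leading term for $n\ge n_1$.* Assume the hypotheses of (b). In this step constants may depend on $\eta$.

We have $U=\frac{d(d+2)}3\mathcal AF$. Split $U=U_0+U_2+U_4$ according to $F=F_0+F_2+F_4$. By (5), (6) and Proposition 4,
$$\|U_4\|_2\le\frac CT,\qquad \Big\|\mathcal Rg_4-\frac{\kappa_s}8\,\frac{n^{[4]}}{n^2r(r+2)}\,U_4\Big\|_2\le CT^{-3/2}.\tag{14}$$
The factor $n^{[4]}/(n^2r(r+2))$ tends to $1$.

Since $\Delta_KF=12\sum\ell_tu_t^2$, the function $F_2$ is $6/(n+4)$ times the degree-two component of $\sum\delta_tu_t^2$. Thus $\|F_2\|_2\le C\sqrt{\Gamma_n}/n^2$. By (5) and (6),
$$\mathbb E\|U_2\|_2\le Cd^{3/2}/T^2=o(1/T).$$
By (4), with an error measured in $L^1$,
$$U_0=\frac{d(d+2)}{n(n+2)}\Big(\frac{n^2}T+\Gamma_n\Big)=u_*+\frac{d^2}{T^2}\mu_n+o(1/T).$$
These three estimates show that $\int|Z|\,d\nu_n\le C$.

Put $\beta=d/\sqrt{8T}$, so that $(U-u_*)/8=\beta Z/T$. Substituting $U_4=U-U_0-U_2$ into (14), and using (11) and (12), gives
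$$\|\nu_{n-1}-(1+a_n)\nu_n\|_{\rm var}=o(1/T),\qquad a_n=\frac{\kappa_{T-n+1}}T\big(\beta Z-\beta^2\mu_n\big),\tag{15}$$
uniformly in $n\ge n_1$. The multiplier $a_n$ depends on $V$ but not on $K_n$.

*Step 4: multiplying the steps.* Fix $L$. On $\{|Z|\le L\}$ we have $a_n=O(1/T)$, so all products of the factors $1+a_n$ are bounded. Put $h_\eta=\beta\mu_{n_1}$. Since $\kappa_{T-n+1}/T=\mu_{n-1}-\mu_n$,
$$\sum_{n>n_1}a_n=h_\eta Z-h_\eta^2/2+O(1/T).$$
Telescoping (15) therefore gives
$$\big\|\big(\nu_{n_1}-e^{h_\eta Z-h_\eta^2/2}Q_0\big)1_{|Z|\le L}\big\|_{\rm var}\to0.\tag{16}$$

The law of $Z$ under $Q_0$ is tight and does not depend on the sources. Let $Z_\infty$ be a subsequential limit. Apply (16) with all sources Laplace, and then with all sources uniform. As $\eta$ varies, the limit $t$ of $h_\eta$ covers a neighborhood of zero. Tightness under $\nu_{n_1}$ lets us take $L\to\infty$, which gives $\mathbb Ee^{tZ_\infty-t^2/2}=1$. Hence $Z_\infty$ is standard normal.

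For the original sources, $|h_\eta-h|\le C\eta+o(1)$. Combining (13) and (16), and letting $\eta\to0$, shows that
$$\big\|\big(Q-e^{hZ-h^2/2}Q_0\big)1_{|Z|\le L}\big\|_{\rm var}\to0$$
for every $L$. The limiting $Q$-mass of $\{|Z|\le L\}$ is $\mathbb P(|\mathcal N(h,1)|\le L)$, which tends to $1$ as $L\to\infty$. All claims in (b) follow. ∎

**Corollary 1 (Optimal test and sign rule).** *Let $R\to\infty$ and $\bar\kappa\to\kappa\ne0$. An invariant test can distinguish the sources from Gaussian ones with vanishing error if and only if $(T-R)/\sqrt T\to+\infty$. In the setting of Theorem 1(b):*

1. *The best limiting power of an invariant test of level $\alpha_0$ is $\Phi(|h|-\Phi^{-1}(1-\alpha_0))$. A one-sided test on $Z$ attains it.*
2. *The sign of $Z$ equals that of $\kappa$ with limiting probability $\Phi(|h|)$. No invariant rule does better between two equally likely source families with limits $\kappa$ and $-\kappa$.*

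*Proof.* The numbered claims follow from Theorem 1(b) and the Neyman–Pearson lemma. If $(T-R)/\sqrt T\to+\infty$, use only $R+\lceil\tau\sqrt R\rceil$ observations and let $\tau$ grow slowly. Otherwise, along a subsequence, either $T\le R$ or $d/\sqrt T$ has a finite limit. The total variation distance then stays bounded away from $1$. ∎

### D. Restoring Detection by Reducing the Model Order

Whitening all $R$ coordinates uses up the sample when $R$ is close to $T$. Whitening fewer coordinates is not an invariant operation, and it can do much better.

**Theorem 2 (Reduced Model Order).** *Let $T\to\infty$.*

*(a) There is $c_1>0$ with the following property. Suppose that the $\kappa_j$ share one sign, that $|\kappa_j|\ge\kappa_{\min}>0$, and that $k\le\min(R,c_1T)$. If $R=o(\kappa_{\min}k\sqrt T)$, a test using $k$ sensors detects non-Gaussianity and finds the sign with vanishing error, uniformly in $A$. For fixed $\kappa_{\min}$, this covers all $R=o(T^{3/2})$.*

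*(b) If $R/T^{3/2}\to\infty$, then for every test, invariant or not, the two error probabilities, each maximized over $A$, sum to at least $1-o(1)$.*

*Proof.* (a) Let $x_t$ be the first $k$ coordinates of observation $t$. Let $\hat\Sigma$ be their second-moment matrix over the first $\lfloor T/2\rfloor$ observations, and put $q(x,x')=x^\top\hat\Sigma^{-1}x'$. Over disjoint pairs of the remaining observations, average
$$Y=\tfrac12\big(q(x,x)-q(x',x')\big)^2-2q(x,x')^2.$$
The underlying variance identity is also used to estimate kurtosis in [14]. The statistic is unchanged by invertible maps of $\mathbb R^k$. We may therefore assume that the first $k$ rows of $A$ form a matrix $W$ with $WW^\top=I$.

For $m$ i.i.d. isotropic vectors in $\mathbb R^k$ with bounded directional fourth moments, Oliveira [15] shows that $\hat\Sigma\succeq I/2$ with probability at least $1-\delta$ once $m\ge C(k+\log(2/\delta))$. Thus, for small $c_1$, this holds with probability $1-o(1)$. Chebyshev's inequality also gives $\operatorname{tr}\hat\Sigma\le2k$ with probability $1-o(1)$. On these events, $B=W^\top\hat\Sigma^{-1}W$ satisfies $\operatorname{tr}B\ge k/2$ and $|B|^2\le4k$.

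Given $\hat\Sigma$, we have $\mathbb EY^2\le Ck^2$ by (1), and $\mathbb EY=\sum_j\kappa_jB_{jj}^2$. This mean is zero for Gaussian sources. Otherwise it has the common sign, and its magnitude is at least $\kappa_{\min}k^2/(4R)$. Thresholding the average at plus or minus half this value has error $O(R^2/(\kappa_{\min}^2k^2T))+o(1)$.

(b) Let $A$ have first $T$ rows $A_1$ and remaining rows $A_2A_1+\epsilon A_3$, where $A_1,A_2,A_3$ are independent standard Gaussian matrices. Both $A$ and $A_1S$ are almost surely invertible. Given $A_1,A_3,S$, the matrix $A_2A_1S$ has a density. So, as $\epsilon\to0$, the law of $AS$ tends in total variation to that of $(A_1S,A_2A_1S)$. It suffices to show that $d_{\rm TV}(A_1S,A_1G)\to0$, where $G$ is standard Gaussian.

Replace the rows of $S$ by Gaussian rows one at a time. At each step the product is $A'S'+as^\top$, where $s$ is the row being replaced and $a$ is the matching column of $A_1$. Each row lies in the box $\{|s|_\infty\le R^{0.01}\}$, except with probability $O(R^{-100})$.

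The matrix Chernoff bound [16] concerns independent positive semidefinite $T\times T$ matrices of norm at most $b$, whose means sum to at least $\mu I$. Their sum is at least $(1-\delta)\mu I$, except with probability $Te^{-\delta^2\mu/(2b)}$. Applied to the outer products of the rows lying in the box, it gives $S'^\top S'\succeq(R/2)I$, except with probability $Te^{-cR^{0.3}}$.

Given such an $S'$, the matrix $A'S'$ is distributed as $\sqrt{R/2}\,E$ plus an independent matrix, where $E$ is standard Gaussian of size $T\times T$. It remains to compare the laws of $E+\sqrt{2/R}\,as^\top$ under the two laws of $s$.

Restrict these two laws to the box, and let $\pi$ be their difference. Relative to the law of $E$, the resulting density difference has squared $L^2$ norm
$$\iint\mathbb E\,e^{2\langle a,a'\rangle\langle s,s'\rangle/R}\,d\pi(s)\,d\pi(s')=\iint\Big(1-\frac{4\langle s,s'\rangle^2}{R^2}\Big)^{-T/2}d\pi(s)\,d\pi(s').$$
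Expand in $\langle s,s'\rangle$. Up to $O(R^{-10})$, the terms of degree zero and two vanish. The term of degree four is $O(T^3/R^4)$, because the fourth-moment tensors differ by $\kappa_sD_4$ and $|D_4|^2=T$.

The remainder is at most $Cw^3e^{Cw}$, where $w=T\langle s,s'\rangle^2/R^2$. By (1), $\|w\|_6\le CT^2/R^2$. Hoeffding's inequality bounds the integral of $e^{2Cw}$ by a constant, since $T^2R^{0.04}=o(R^2)$. So the remainder contributes $O(T^6/R^6)$.

Taking square roots and summing over the $R$ steps gives
$$d_{\rm TV}(A_1S,A_1G)\le C\big(T^{3/2}/R+T^3/R^2\big)+o(1)\to0.\qquad∎$$

## III. Examples

The numbers below are values of the limit formulas, not simulation results.

**Common sign.** Laplace sources have $\kappa=3$. With $T-R\sim2\sqrt T$, we get $h\approx2.12$, and the pooled sign is correct with limiting probability about $0.98$. Uniform sources have $\kappa=-6/5$ and need $T-R\sim5\sqrt T$ for the same accuracy.

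**Cancellation.** Suppose two sevenths of the sources are Laplace and the rest are uniform, so that $\kappa=0$. Every source is far from Gaussian, yet no invariant test has nontrivial limiting power when $T-R=O(\sqrt T)$.

**Discrete sources.** For $\pm1$ sources, $Q$ has finite support and $d_{\rm TV}(Q,Q_0)=1$ for every $d\ge1$. Some smoothness assumption is therefore necessary in Theorem 1.

## IV. Conclusion

The width at which kurtosis disappears depends on what is observed. The screen for one balanced projection is $\sqrt T$ [2]. For fully whitened data the ceiling is $T-\Theta(\sqrt T)$, and at that scale only the mean source kurtosis is visible. For raw data with sign-consistent sources the ceiling is $T^{3/2}$, attained by whitening a number of sensors proportional to $T$.

These results concern detection and the kurtosis sign in the noiseless model, not source separation. The proofs use a large but fixed number of moments, so they cover Student sources only with many degrees of freedom. The error term $T^{-0.02}$ is not optimized. The threshold after whitening remains open when the kurtoses cancel.
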